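\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}

\title{Regret against every offline schedule:\\ tight bounds for metrical task systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metrical task system with $n$ states and losses in $[0,1]$, how much more than an arbitrary offline schedule must an online algorithm pay? Against schedules that travel distance $P$ in $T$ steps, optimal competitive algorithms give regret $O(\sqrt{TP}\log n)$, and the experts problem forces $\Omega(\sqrt{TP\log n})$. We show that the optimal regret is $\Theta(\sqrt{TP}\log^{3/4}n)$.

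This is one end of a formula that governs both regret and competitive ratio. Let
$\Lambda(\mu)=\log^{3/2}n\cdot\min\{\log n,\log(e/\mu)\}^{1/2}$.
Against schedules with service cost $L$, the optimal regret is $\Theta(\sqrt{\Lambda(L/T)LP})$. On inputs whose offline cost is of order $P$, the optimal competitive ratio is $\Theta(\Lambda(P/T))$. The known $\Theta(\log^2n)$ competitive ratio is the other end of the formula. The upper bounds hold in every metric space, and one $n$-point space matches them over a wide range of parameters.

We also give a single algorithm that meets these bounds on every time interval, up to an overhead involving $\log T$, while keeping the competitive ratio of any given algorithm.
\end{abstract}

\section{Introduction}

A metrical task system (MTS) \cite{BLS} is an online problem played on an $n$-point metric space. In every step a loss is announced for each state. The algorithm then moves, and pays the distance it travelled plus the loss of the state it reached.

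Competitive analysis compares this cost with the best offline schedule and tolerates a multiplicative gap. On the worst $n$-point space, the best randomized ratio is now known to be $\Theta(\log^2n)$ \cite{BCLL,BCR}. Regret minimization tolerates only an additive gap, but usually compares with one fixed state.

Daniely and Mansour \cite{DM} showed that, with bounded losses, one algorithm can meet both standards. Their two guarantees still refer to different benchmarks. A schedule that drifts through the space in many small steps is covered only by the multiplicative guarantee, since the additive one charges each change of state as if it crossed the whole space.

Our aim is to find the best additive guarantee against the benchmark of competitive analysis, namely against \emph{every} schedule. Suppose the schedule travels distance $P$ during $T$ steps. On the uniform metric the regret is of order $\sqrt{TP\log n}$. On general metrics, the algorithm of Coester and Lee \cite{CL}, run on scaled-down losses, gives $O(\sqrt{TP\log^2n})$. In both expressions the factor next to $TP$ is the competitive ratio, and one might expect this to be the rule. It is not. We improve both bounds and show that the right factor is $\log^{3/2}n$.

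We then identify what separates $\log^{3/2}n$ from $\log^2n$. It is the cost per step of the schedule, relative to the largest possible loss. If this cost is $\mu$, the right factor is of order $\log^{3/2}n\sqrt{\log(e/\mu)}$, until it saturates at $\log^2n$. The same expression gives the competitive ratio. In particular, a ratio of order $\log^2n$ can be forced only by inputs on which the offline cost per step is polynomially small in $n$.

All proofs are self-contained. As a by-product they give a short proof of the $\Omega(\log^2n)$ lower bound of \cite{BCR}.

\medskip
\noindent{\bf Related Work.}
Regret against changing comparators goes back to \cite{HW} for experts and to \cite{Z} for convex losses, where the optimal dependence on the path length was found in \cite{ZLZ}. Algorithms that interpolate between regret and competitive ratio on the uniform metric were developed in \cite{BB,ABBS,BCNS}. Simultaneous guarantees of the two kinds are studied in \cite{Andrew,DM,HKS}.

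The closest upper bounds are those of Coester and Lee \cite{CL} and of Ebrahimnejad and Lee \cite{EL}, both building on \cite{BCLL}. Up to additive constants, these algorithms pay at most $\opt$ for service and $O(\log^2n)\opt$ for movement. From this line of work we take the idea of running mirror descent on the conditional distribution at each node of a hierarchy, and of amortizing movement with a potential. Our hierarchy is a multi-embedding in the sense of Bartal and Mendel \cite{BM}, and we bound its size by a volume argument of the kind used there. Bounding the variation of a martingale through an entropy is familiar from repeated games \cite{Neyman}.

Our lower bound borrows from Bubeck, Coester and Rabani \cite{BCR} the diamond-like space, and the race between two branches in which the offline schedule takes the slower one. We turn the race into a perturbation of adjustable strength, on which no online algorithm gains in expectation. Our procedure for combining algorithms follows the scheme of \cite{DM}, which builds on \cite{EKMW,KP}.

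\section{Model and Results}

\subsection{Metrical task systems and offline schedules}

{\bf MTS model:}
Let $(X,d)$ be a metric space with at most $n$ points, where $n\ge2$, and let $D\ge1$ bound its diameter. An initial state $x_0$ and a horizon $T\ge2$ are given. At step $t$ the algorithm sees $\ell_t\in[0,1]^X$, picks $x_t$, and pays $\ell_t(x_t)+d(x_{t-1},x_t)$. Algorithms may be randomized and the adversary is oblivious. This is the model of \cite{DM}, with all loss vectors allowed.

A \emph{schedule} is any sequence $y=(y_1,\dots,y_T)$ of states, with $y_0=x_0$. Its service and movement costs on an interval $I\subseteq[T]$ are
\[
S_I(y)=\sum_{t\in I}\ell_t(y_t),\qquad M_I(y)=\sum_{t\in I}d(y_{t-1},y_t).
\]
We write $\cost_I(\ca)$ for the expected cost of an algorithm $\ca$ on $I$, and omit the subscript when $I=[T]$. Let $\opt=\min_y(S(y)+M(y))$. Logarithms are natural, and all hidden constants are universal.

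\medskip
\noindent{\bf Regret:}
Let $\mathrm{Reg}(n,T,L,P)$ be the infimum of all $R$ such that every space with at most $n$ points and diameter at most $P$ has an algorithm $\ca$ with
\[
\cost(\ca)\le S(y)+M(y)+R
\]
for all loss sequences and all schedules with $S(y)\le L$ and $M(y)\le P$.

\medskip
\noindent{\bf Competitive ratio:}
Let $\mathrm{CR}(n,T,P)$ be the infimum of all $\alpha$ such that every such space has an algorithm with $\cost(\ca)\le\alpha(\opt+P)$ for all loss sequences. Thus $P$ is the scale of offline cost at which the ratio is measured.

\subsection{The optimal regret and the optimal competitive ratio}

For $\mu\in(0,1]$ define
\[
\Lambda(\mu)=(\log n)^{3/2}\cdot\min\{\log n,\ \log(e/\mu)\}^{1/2}.
\]
In the following statements $C$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:regret}
Let $P\ge1$, $0<L\le T$ and $\Lambda=\Lambda(L/T)$. Then $\mathrm{Reg}(n,T,L,P)=O(\sqrt{\Lambda LP}+\Lambda P)$. If $C\le n\le P$ and $L\ge C\Lambda P$, then
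\[
\mathrm{Reg}(n,T,L,P)=\Theta\big(\sqrt{\Lambda LP}\big).
\]
\end{theorem}

Up to the constant, $L\ge C\Lambda P$ is the range in which the regret bound is smaller than $L$. Taking $L=T$ removes the restriction on the service cost.

\begin{corollary}
If $C\le n\le P\le T/(C\log^{3/2}n)$, the optimal regret against all schedules of length at most $P$ is $\Theta(\sqrt{TP}\log^{3/4}n)$.
\end{corollary}

When the service cost of the schedule is very small, the natural measure is the ratio. The same function determines it.

\begin{theorem}\label{thm:ratio}
For $1\le P\le T$ we have $\mathrm{CR}(n,T,P)=O(\Lambda(P/T))$. If $C\le n\le P$ and $T\ge P\log^8n$, then
\[
\mathrm{CR}(n,T,P)=\Theta(\Lambda(P/T)).
\]
\end{theorem}

The space used for the lower bounds depends only on $n$. Taking $T=nP$ and $P\to\infty$ therefore recovers the $\Omega(\log^2n)$ bound of \cite{BCR}, with an arbitrary additive constant.

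\subsection{Algorithms}

Both upper bounds follow from one algorithm, which needs no assumption on the aspect ratio.

\begin{theorem}\label{thm:alg}
For every $\epsilon,\mu\in(0,1]$ there is an algorithm $\ca_{\epsilon,\mu}$ such that, for every interval $I$ and every schedule $y$,
\[
\cost_I(\ca_{\epsilon,\mu})\le(1+\epsilon)S_I(y)+\epsilon\mu|I|+O\Big(\frac{\Lambda(\mu)}{\epsilon}\Big)\big(M_I(y)+D\big).
\]
Each step takes time polynomial in $n$ and $T$, counting the solution of a monotone equation in one real variable as one operation.
\end{theorem}

The parameters need not be known in advance. One can also keep the competitive ratio of an algorithm designed for the particular space or task set.

\begin{theorem}\label{thm:both}
Given any online algorithm $\ca_{\rm base}$, there is an online algorithm $\ca$ such that:
\begin{itemize}
\item $\cost(\ca)\le\cost(\ca_{\rm base})+D$.
\item For every interval $I$, schedule $y$ and number $L$ with $\max\{1,S_I(y)\}\le L\le|I|$,
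\[
\cost_I(\ca)\le S_I(y)+O\big(\sqrt{LW}+W\big),\qquad W=\Lambda(L/|I|)\,\big(M_I(y)+D\big)+D\log T .
\]
\end{itemize}
\end{theorem}

\section{Overview of the Proofs}

{\bf Two factors.}
The algorithm picks a state by walking down a tree of clusters. A cluster of scale $r$ runs an experts algorithm over its children with learning rate $\eta/r$. We show that the service cost exceeds that of any schedule by $O(\log n)/\eta$ per unit of the schedule's length. We also show that a step with expected loss $\mu$ causes amortized movement $O(\eta\mu\sqrt{\log n\log(1/\mu)})$. The product of the two logarithmic factors is $\Lambda$.

\medskip
\noindent{\bf The service cost.}
The usual route to general metrics loses $\log n$ in a random tree embedding \cite{FRT}, and up to another $\log n$ whenever the schedule changes cluster. We let clusters overlap instead. A schedule can then stay in a cluster of scale $r$ for distance $r$. Entering a cluster of prior weight $\theta$ costs about $(r/\eta)\log(1/\theta)$. The cost per unit length is thus a sum of $\log(1/\theta)$ over the scales, and this sum telescopes to a single $\log n$.

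\medskip
\noindent{\bf The movement cost.}
Along the algorithm's random path in the tree, the conditional expected loss is a martingale. The movement is essentially $\eta$ times its total variation. The path makes only $O(\log n)$ significant choices, and a bounded martingale with that many steps has expected variation $O(\sqrt{\log n})$. This is where bounded losses help. For small $\mu$ we compare the path with its version reweighted by the loss. Their relative entropy is at most $\log(1/\mu)$.

\medskip
\noindent{\bf The lower bound.}
We build a track that forks at each of $J=\Theta(\log n)$ scales. At each fork, the loss rates of the two branches are multiplied by $1+\beta$ and $1-\beta$. The signs are redrawn so often that switching branches does not pay. An offline schedule takes the cheaper branch at all scales at once, at no extra travel, and this yields $\Lambda\approx\beta J^2$. A product of $J$ such factors rarely exceeds $1/\mu$ when $\beta^2J\approx\log(1/\mu)$, which determines $\beta$.

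\section{Future Directions}

Our lower bounds use $\Theta(\log n)$ distance scales above the unit of loss, which is why they assume $P\ge n$. The exact dependence on the diameter for smaller spaces remains open. We have also not shown that Theorem~\ref{thm:ratio} is tight when $T/P$ lies between $\log^{3/2}n$ and $\log^8n$.

It would be interesting to know whether, in each individual space, the competitive ratio determines the regret against schedules of very small service cost. Finally, our algorithm splits each step into $O(T^2)$ pieces, and we expect that a more direct use of the lookahead avoids this.

\section{A Tree of Overlapping Clusters}\label{sec:tree}

In this section and in Section~\ref{sec:whole}, all nonzero distances lie in $[\delta,D]$. Let $B(x,r)$ be the closed ball, let $r_j=8^{-j}D$, and let $H$ be the least $j$ with $2r_j<\delta$.

\subsection{The construction}

Every node of the tree carries a subset of $X$. Different nodes may carry the same set. The root has level $0$ and carries $X$. For $1\le j\le H$, the children of a node $U$ of level $j-1$ are created as follows. Start with $R=U$, and repeat while $R\ne\emptyset$:
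\begin{enumerate}
\item Pick $x\in R$ maximizing $|R\cap B(x,r_j)|$.
\item Create a child carrying $R\cap B(x,2r_j)$.
\item Remove its \emph{core} $R\cap B(x,r_j)$ from $R$.
\end{enumerate}
For a node $u$ of level $j$ write $r_u=r_j$. Its diameter is at most $4r_u$, and the leaves carry single points.

\begin{lemma}\label{lem:tree}
Every nonempty subset $Y$ of a level-$(j-1)$ node with diameter at most $r_j$ is contained in one of its children. The tree has at most $n^2$ leaves.
\end{lemma}
\begin{proof}
Consider the first core that meets $Y$. At that moment $Y\subseteq R$ and $Y\subseteq B(x,2r_j)$, which proves the first claim.

For a node $U$ of level $j$ let $m(U)=\max_{x\in U}|U\cap B(x,r_j)|$. Each child $U'$ satisfies $|U'|\le m(U)$, since $2r_{j+1}\le r_j$. By the greedy choice, $m(U')$ is at most the size of the core of $U'$. The cores partition $U$, so $\sum_{U'}|U'|\,m(U')\le|U|\,m(U)$. The quantity $|U|\,m(U)$ is at most $n^2$ at the root and equals $1$ at each leaf.
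\end{proof}

For a non-root node $u$, let $\theta_u$ be the number of leaves below $u$ divided by the number below its parent. Along every downward path,
\begin{equation}\label{eq:path}
\sum_u\log(1/\theta_u)\le2\log n .
\end{equation}

\subsection{Lifting a schedule}

A \emph{lift} of $y$ on $I$ assigns to each $t\in I$ a path from the root to a leaf carrying $y_t$. A \emph{visit} is a non-root node $u$ together with a maximal subinterval of $I$ during which $u$ is on the path.

\begin{lemma}\label{lem:lift}
Every schedule $y$ has a lift on $I$ with
\[
\sum_{\rm visits}r_u\big(1+\log(1/\theta_u)\big)=O\big((M_I(y)+D)\log n\big).
\]
\end{lemma}
\begin{proof}
Let $s_t$ be the distance travelled by $y$ from the first step of $I$ to step $t$. The \emph{cells} of level $j$ are the intervals $[ir_j,(i+1)r_j)$ that contain some $s_t$. The points $y_t$ belonging to one cell form a set of diameter at most $r_j$. Assign the root to the cells of level $0$. By Lemma~\ref{lem:tree}, we can assign to every other cell $c$ a node $u(c)$ that contains its points and is a child of the node of the enclosing cell. This defines a lift.

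Let $V=\sum_c|c|\log(1/\theta_{u(c)})$, summed over cells of levels $1,\dots,H$, where $|c|$ is the length of $c$. All cells lie in $[0,M_I(y)+D]$. The cells containing a given real number are assigned a downward path. By \eqref{eq:path},
\[
V\le2(M_I(y)+D)\log n .
\]
Each visit to $u$ includes all the steps of some cell assigned to $u$. Hence $\sum_{\rm visits}r_u\log(1/\theta_u)\le V$.

It remains to bound $\sum_{\rm visits}r_u$. The visits that begin at the first step contribute at most $D$. Suppose the path changes between steps $t-1$ and $t$, first differing at level $j$. The visits that begin at $t$ contribute at most $2r_j$. The old and new nodes of level $j$ are distinct siblings, so one of them has $\theta\le1/2$. Charge $2r_j$ to its cell. Each cell is charged at most twice, so the total charge is at most $4V/\log2$.
\end{proof}

\section{The Algorithm}

\subsection{An algorithm for one node}\label{sec:node}

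Define
\[
\psi(z)=\begin{cases}0&z\le0,\\ z^2/4&0\le z\le2,\\ e^{z-2}&z\ge2,\end{cases}
\qquad\qquad\Psi(z)=\int_0^z\psi(s)\,ds .
\]
Both functions are convex. We have $\psi'=\max\{\psi,\sqrt\psi\}$, hence $0\le\Psi\le\psi$. Also $\psi''\le1+\psi$ almost everywhere.

Fix a positive probability vector $\theta$ on the children of a node. The node keeps numbers $z_i\ge0$ such that $p_i=\theta_i\psi(z_i)$ is a probability vector. In particular $z_i\le2+\log(1/\theta_i)$. Initially $z_i=2$. Given losses $c_i\in[0,1]$ and a step size $a\in(0,1]$, the update is
\begin{equation}\label{eq:update}
z_i'=\big(z_i+a(\lambda-c_i)\big)_+ ,\qquad p_i'=\theta_i\psi(z_i'),
\end{equation}
where $\lambda\in[0,1]$ is chosen so that $\sum_ip_i'=1$. Such a $\lambda$ exists, since the sum is at most $1$ for $\lambda=0$ and at least $1$ for $\lambda=1$.

We use two potentials, and write $\Delta$ for the change caused by an update:
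\[
\Phi=\sum_i\theta_i\Psi(z_i)\in[0,1],\qquad\Gamma=4\Phi+\|p-\theta\|_1\in[0,6].
\]
Let $\bar c=\sum_ip_ic_i$ and $q_i=p_ic_i/\bar c$, with $q=p$ if $\bar c=0$. Finally let
\[
h=\|\sqrt p-\sqrt q\|_2,\qquad b=3\sum_iq_i\log(1/\theta_i).
\]

\begin{lemma}\label{lem:node}
Every update satisfies
\begin{align}
\bar c-c_i&\le(\Delta z_i-\Delta\Phi)/a+5a\qquad\text{for all }i,\label{eq:noderegret}\\
\|p'-p\|_1&\le60\,a\,\bar c\,\min\{h\sqrt b,\,b\}+\Delta\Gamma+30a^2.\label{eq:nodemove}
\end{align}
\end{lemma}
\begin{proof}
Let $m_i=\theta_i\psi'(z_i)=\max\{p_i,\sqrt{p_i\theta_i}\}$, so that $1\le\sum_im_i\le2$. Taking the positive part in \eqref{eq:update} affects neither $\psi$ nor $\Psi$. The function $1+\psi$ changes by a factor of at most $e$ over an interval of length $1$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\Delta p_i=am_i(\lambda-c_i)+e_i,\qquad\sum_i|e_i|\le\frac e2a^2\sum_i(\theta_i+p_i)\le3a^2 .
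\end{equation}
In particular $\|p'-p\|_1\le5a$. By the convexity of $\Psi$,
\begin{equation}\label{eq:phi}
a(\lambda-\bar c)\le\Delta\Phi\le a\sum_ip_i'(\lambda-c_i)\le a(\lambda-\bar c)+5a^2 .
\end{equation}
Together with $a(\lambda-c_i)\le\Delta z_i$, this proves \eqref{eq:noderegret}.

\emph{Counting only moves toward $\theta$.}
Let $s_i=1$ if $p_i\ge\theta_i$ and $s_i=-1$ otherwise, and put
\[
G=\sum_im_i\big(s_i(c_i-\bar c)\big)_+ .
\]
Since $\Delta|p_i-\theta_i|\ge s_i\Delta p_i$, equation \eqref{eq:taylor} gives
\[
\|p'-p\|_1\le\Delta\|p-\theta\|_1+2\sum_i(-s_i\Delta p_i)_+\le\Delta\|p-\theta\|_1+2aG+4a|\lambda-\bar c|+6a^2 .
\]
Now $\sum_im_i(\bar c-c_i)=\sum_i(m_i-p_i)(\bar c-c_i)\le G$, because $m_i=p_i$ when $s_i=1$. Summing \eqref{eq:taylor} over $i$ gives $\sum_im_i(c_i-\lambda)\le3a$. Adding the two inequalities shows that $(\bar c-\lambda)_+\le G+3a$. By \eqref{eq:phi}, $a|\lambda-\bar c|\le\Delta\Phi+2aG+6a^2$. Hence
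\begin{equation}\label{eq:G}
\|p'-p\|_1\le10aG+\Delta\Gamma+30a^2 .
\end{equation}

\emph{Bounding $G$.}
If $\bar c=0$ then $G=0$, so assume $\bar c>0$. Let $g_i$ be the $i$th term of $G/\bar c$. It vanishes if $p_i=0$. Otherwise
\[
g_i=\begin{cases}(q_i-p_i)_+\le2\sqrt{q_i}\,(\sqrt{q_i}-\sqrt{p_i})_+&\text{if }s_i=1,\\[2pt]
\sqrt{\theta_i/p_i}\,(p_i-q_i)_+\le2\sqrt{\theta_i}\,(\sqrt{p_i}-\sqrt{q_i})_+&\text{if }s_i=-1.\end{cases}
\]
Let $k$ maximize $\theta_k$, let $b_0=(1-q_k)+(1-\theta_k)$, and let $\omega=\min\{h\sqrt{b_0},b_0\}$. In both cases above, $g_i$ is at most $2(q_i+\theta_i)$ and at most $2\sqrt{q_i+\theta_i}\,|\sqrt{p_i}-\sqrt{q_i}|$. By Cauchy--Schwarz, $\sum_{i\ne k}g_i\le2\omega$.

To bound $g_k$, write $\bar p=1-p_k$ and $\bar q=1-q_k\le b_0$. The triangle inequality in $\ell_2$ gives $|\sqrt{\bar p}-\sqrt{\bar q}|\le h$.
\begin{itemize}
\item If $s_k=1$, then $\bar p\le b_0$ and $g_k=(\bar p-\bar q)_+\le2\omega$.
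\item If $s_k=-1$ and $p_k\ge1/4$, then $g_k\le2(\bar q-\bar p)_+\le4\omega$.
\item If $s_k=-1$ and $p_k<1/4$, then $g_k\le\min\{2h,1\}$, and $g_k=0$ unless $b_0\ge3/4$. Again $g_k\le4\omega$.
\end{itemize}
Thus $G\le6\bar c\,\omega$. Since $\theta_i\le1/2$ for $i\ne k$,
\[
b_0=\sum_iq_i\big(1[i\ne k]+1-\theta_k\big)\le3\sum_iq_i(1-\theta_i)\le b .
\]
Substituting in \eqref{eq:G} proves \eqref{eq:nodemove}.
\end{proof}

\subsection{An algorithm for the whole tree}\label{sec:whole}

Every internal node $v$ runs the algorithm of Section~\ref{sec:node}, with the prior $\theta$ of Section~\ref{sec:tree}. Let $p^v$ be its distribution on its children. These distributions define a random path from the root. Let $Q(v)$ be the probability that it passes through $v$.

After an update we couple the old and new random paths. While they agree, we choose their next nodes by a maximal coupling. Once they part, they continue independently. They part at $v$ with probability at most $\frac12Q(v)\|\Delta p^v\|_1$.

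\begin{algorithm}[H]
\caption{Tree algorithm (with parameter $\eta$)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Draw a random path
\FOR{$t=1,2,\dots$}
\STATE Go to the point at the end of the current path
\STATE Set $c_u=\ell_t(x)$ for each leaf $u$ carrying $x$, and $c_v=\sum_up^v_uc_u$ for each internal node $v$
\STATE Apply \eqref{eq:update} at each internal node $v$, with the losses $c_u$ of its children and step size $a_v=\eta/r_v$
\STATE Replace the current path according to the coupling
\ENDFOR
\end{algorithmic}
\end{algorithm}

The distributions depend only on the losses. Let $\bar\ell_t$ be the value of $c_{\rm root}$ at step $t$, which is the expected service cost of that step.

\begin{lemma}\label{lem:whole}
Let $\delta\ge2$ and $\eta,\mu\in(0,1]$. For every interval $I$ and schedule $y$,
\[
\sum_{t\in I}\bar\ell_t\le S_I(y)+O\Big(\frac{\log n}{\eta}\big(M_I(y)+D\big)+\frac{|I|}{\delta}\Big).
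\]
The expected movement of Algorithm~\ref{alg:tree} on $I$ is
\[
O\Big(\frac{\eta\Lambda(\mu)}{\log n}\sum_{t\in I}(\bar\ell_t+\mu)+D+\frac{|I|}{\delta}\Big).
\]
\end{lemma}
\begin{proof}
Internal nodes have $r_v\ge\delta/2$. Hence $a_v\le1$, and the step sizes along any path sum to $O(1/\delta)$.

\emph{Service.}
Take the lift of Lemma~\ref{lem:lift}. The difference $\bar\ell_t-\ell_t(y_t)$ is the sum of $c_v-c_u$ over the edges $(v,u)$ of the lifted path. Apply \eqref{eq:noderegret} to each edge. The terms $5a_v$ total $O(|I|/\delta)$. Over a visit to $u$, the other terms telescope to at most $(8r_u/\eta)(3+\log(1/\theta_u))$. Lemma~\ref{lem:lift} gives the first bound.

\emph{Movement.}
The first move in $I$ costs at most $D$. Each later move is caused by the update at some step $t\in I$. By the coupling, its expected cost is at most $2V$, where
\[
V=\sum_vQ(v)\,r_v\,\|\Delta p^v\|_1 .
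\]
All sums here are over internal nodes. Let $\Xi=\sum_vQ(v)r_v\Gamma_v\in[0,7D]$. If the coupled paths part at $v$, their sums of $r_u\Gamma_u'$ differ by at most $6r_v/7$. Therefore
\[
\sum_vQ(v)r_v\Delta\Gamma_v=\Delta\Xi-\sum_v\big(Q'(v)-Q(v)\big)r_v\Gamma_v'\le\Delta\Xi+\tfrac37V .
\]
Multiplying \eqref{eq:nodemove} by $Q(v)r_v$ and summing, we get
\begin{equation}\label{eq:V}
\tfrac47V\le60\eta\sum_vQ(v)\,c_v\min\{h_v\sqrt{b_v},b_v\}+\Delta\Xi+O(1/\delta).
\end{equation}

The sum in \eqref{eq:V} vanishes if $\bar\ell_t=0$. Otherwise let $\tilde Q(v)=Q(v)c_v/\bar\ell_t$. This is the law of the random path whose transition probabilities are the vectors $q^v$. By \eqref{eq:path},
\[
\sum_v\tilde Q(v)\,b_v\le6\log n .
\]
By the inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(q\|p)$ and the chain rule,
\[
\sum_v\tilde Q(v)\,h_v^2\le\sum_{u\text{ leaf}}\tilde Q(u)\log\frac{\tilde Q(u)}{Q(u)}\le\log\frac1{\bar\ell_t},
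\]
where the last step uses $c_u\le1$. By Cauchy--Schwarz, the sum in \eqref{eq:V} is at most
\[
\bar\ell_t\min\Big\{\sqrt{6\log n\,\log(1/\bar\ell_t)},\ 6\log n\Big\}\le\frac{6\,\bar\ell_t\,\Lambda(\bar\ell_t)}{\log n}.
\]
On $(0,1]$ the function $\Lambda(x)$ is nonincreasing and $x\Lambda(x)$ is nondecreasing. Hence $x\Lambda(x)\le(x+\mu)\Lambda(\mu)$. Summing \eqref{eq:V} over the steps completes the proof.
\end{proof}

\subsection{Completing the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Add $D/T$ to every nonzero distance. This at most doubles $D$, and increases $M_I(y)$ by at most $D$. Then multiply all distances by $k=2T^2$, so that we may take $\delta=2T$.

On seeing $\ell_t$, simulate $k$ steps of Algorithm~\ref{alg:tree} in the new metric, all with loss $\ell_t$. Serve the real request at the cheapest of the $k$ simulated states. By the triangle inequality, the real cost on $I$ is at most $D$ plus $1/k$ times the simulated cost.

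Let $S$ be $1/k$ times the expected simulated service cost on $I$. Apply Lemma~\ref{lem:whole} to the schedule that repeats each $y_t$ for $k$ steps. For a universal constant $C_0\ge2$,
\[
S\le S_I(y)+O\Big(\frac{\log n}{\eta}\Big)\big(M_I(y)+D\big),\qquad
\cost_I\le S+\frac{C_0\eta\Lambda(\mu)}{\log n}\big(S+\mu|I|\big)+O(D).
\]
Choosing $\eta=\epsilon\log n/(C_0\Lambda(\mu))\le1$ gives the bound. The tree has $O(n^2\log T)$ nodes, which gives the running time.
\end{proof}

For the upper bound in Theorem~\ref{thm:regret}, take $D=P$, $\mu=L/T$ and $\epsilon=\min\{1,\sqrt{\Lambda P/L}\}$. For the upper bound in Theorem~\ref{thm:ratio}, take $D=P$, $\mu=P/T$ and $\epsilon=1$.

\section{Combining Algorithms}

\begin{lemma}\label{lem:combine}
Let $\ca,\cb$ be online algorithms, $\epsilon\in(0,1]$ and $Z\ge1$. There is an online algorithm $\cc$ such that for every interval $I$,
\begin{align}
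\cost_I(\cc)&\le(1+\epsilon)\cost_I(\ca)+6DZ/\epsilon,\label{eq:toA}\\
\cost_I(\cc)&\le\cost_I(\cb)+5D/\epsilon+4DTe^{-Z}.\label{eq:toB}
\end{align}
For $I=[T]$ the term $5D/\epsilon$ can be omitted.
\end{lemma}
\begin{proof}
For real $\tau\in(t-1,t]$, let $a(\tau)$ and $b(\tau)$ be the expected costs of $\ca$ and $\cb$ at step $t$. They are determined by $\ell_1,\dots,\ell_t$, and $a\le2D$. Put $u=b-(1+\epsilon)a$ and $\gamma=\epsilon/(4D)$. Let $z(0)=0$ and $\dot z=\gamma u$, except that $z$ is held still when it would leave $[0,Z]$. Let $g=e^{z-Z}$.

Draw $U$ uniformly from $[0,1]$ once. At step $t$ draw $\tau_t$ uniformly from $(t-1,t]$. Go to the state of $\ca$ if $U\le g(\tau_t)$, and to the state of $\cb$ otherwise. Each switch adds at most $D$ to the cost of the algorithm being followed.

The expected number of switches between steps of $I$ is at most the total variation of $g$. This equals the net change $\Delta g$ plus twice the total decrease. Since $g$ decreases at rate at most $2\gamma ga$, these switches cost at most $D\Delta g+\epsilon\int ga$. Therefore
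\[
\cost_I(\cc)\le\int(b-gu)+D\Delta g+D\cdot1[1\notin I].
\]

Write $b-gu=(1+\epsilon)a+(1-g)u$. We have $(1-g)u\le(1-g)\dot z/\gamma$, also when $z$ is held at $0$ or at $Z$. The integral of the right side is at most $Z/\gamma$, which gives \eqref{eq:toA}.

Similarly $gu\ge\dot g/\gamma-2ae^{-Z}$. Hence
\[
\cost_I(\cc)\le\cost_I(\cb)-(1/\gamma-D)\Delta g+4DTe^{-Z}+D\cdot1[1\notin I].
\]
This gives \eqref{eq:toB}, since $\Delta g\ge-1$. For $I=[T]$ we have $\Delta g\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
List the $k=O(\log^2T)$ pairs $(\epsilon,\mu)$ of powers of two in $[1/(2T),1]$, in order of nondecreasing $\epsilon$. Start from $\ca_{\rm base}$. For each pair in turn, apply Lemma~\ref{lem:combine} with the current algorithm as $\cb$, with $\ca_{\epsilon,\mu}$ as $\ca$, and with $Z=\log(4kT)$. Each application adds at most $D/k$ on $[T]$, which proves the first item.

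For the second item, choose a pair with $L/|I|\le\mu\le2L/|I|$ and with $\epsilon$ within a factor $2$ of $\min\{1,\sqrt{W/L}\}$. Use \eqref{eq:toA} for this pair and \eqref{eq:toB} for all later ones. Each $\epsilon'\ge\epsilon$ occurs $O(\log T)$ times, so the overheads total $O(D\log T/\epsilon)$. By Theorem~\ref{thm:alg}, the cost on $I$ is at most $S_I(y)+O(\epsilon L+W/\epsilon)$.
\end{proof}

\section{The Lower Bounds}

Fix an integer $J\ge4$, a multiple $K$ of $3^J$, and numbers $\mu,\beta$ such that
\begin{equation}\label{eq:params}
\mu\le10^{-6},\qquad J^{-1/2}\le\beta\le\tfrac12,\qquad e^{\beta^2J}\le\mu^{-1/2},\qquad\rho:=\mu T/K\ge16 .
\end{equation}

\subsection{The space and the losses}

{\bf The space.}
A state is a pair $(s,\sigma)$, with a \emph{position} $s\in\mathbb Z/3^J\mathbb Z$ and a \emph{label} $\sigma=(\sigma_J,\dots,\sigma_1)\in\{\pm1\}^J$. Join $(s,\sigma)$ to $(s+1,\sigma)$. Also join $(s,\sigma)$ to $(s,\sigma')$ if $3^j$ divides $s$, where $j$ is the largest index at which the labels differ. All edges have length $2$, and $d$ is the shortest-path metric. There are $6^J$ states and the diameter is at most $2(3^J+1)$. The initial state has position $0$.

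Let $h_j(s)$ be the distance from $s$ to $3^j\mathbb Z$. It is nondecreasing in $j$. If $\sigma_j\ne\sigma_j'$, every path from $(s,\sigma)$ to $(s',\sigma')$ has at least
\begin{equation}\label{eq:hops}
h_j(s)+h_j(s')+1
\end{equation}
edges, since it changes coordinate $j$ at a position divisible by $3^j$.

\medskip
\noindent{\bf Rates and laps.}
We first work in continuous time $t\in[0,T)$. A \emph{word of level $j$} is a prefix $w=(\sigma_J,\dots,\sigma_{j+1})$. The empty word has level $J$, and labels have level $0$. Each word $w$ of level $j$ gets a positive step function $f_w$, its \emph{rate}, and a partition of $[0,T)$ into $K/3^j$ half-open intervals, its \emph{laps}. The \emph{mass} of a time interval is the integral of $f_w$ over it. The \emph{density} of a lap is its mass divided by $3^j$.

The empty word has rate $\mu$ and equal laps, of density $\rho$. Now consider a word $w$ of level $j\ge1$, and one of its laps, with mass $A$ and density $R$. If $R\ge2$, the lap has a \emph{race}: the part during which its accumulated mass lies in $[A/3,A/2)$. Cut the race into $\lceil3\beta R\rceil$ \emph{blocks} of equal mass. Each block has mass at most $3^{j-1}/(6\beta)$.

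Give each block $b$ an independent uniform sign $\xi_b$. Formally, the signs are indexed by word, lap number and block number. Put $\zeta_w(t)=\xi_b$ if $t\in b$ and $f_w(t)\le1/4$, and $\zeta_w(t)=0$ at all other times. For $\kappa\in\{\pm1\}$ define
\[
f_{w\kappa}=(1+\beta\kappa\zeta_w)f_w .
\]
The lap of $w$ is split into three laps of $w\kappa$. Measured by $f_{w\kappa}$, the first two have mass $A/3$ each. The third is the remainder, and has mass
\[
A/3+\beta\kappa Z,\qquad\text{where } Z=\int_{\rm lap}\zeta_wf_w\ \text{ and }\ |\beta Z|\le A/12 .
\]
This construction has three properties.
\begin{enumerate}
\item[(P1)] All rates are at most $1/2$, and all densities are at least $1$. Indeed, only rates at most $1/4$ grow, by a factor of at most $3/2$. Only densities at least $2$ shrink, by at most a quarter.
\item[(P2)] The race lies inside the second of the three laps of $w\kappa$. Indeed, it begins with that lap, and its $f_{w\kappa}$-mass is at most $A/4$.
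\item[(P3)] The rates before time $t$, and the starting times and masses of the laps that start by time $t$, depend only on the signs of blocks that start before $t$. This follows by induction on the length of the word, since by (P2) the value of $Z$ is settled before the third lap starts.
\end{enumerate}

\noindent{\bf The losses.}
Each label $\sigma$ has a \emph{runner}, which stands at $(i,\sigma)$ during the $i$th lap of $\sigma$, for $i=0,\dots,K-1$. By (P1), each such lap lasts at least two time units. At time $t$ the loss rate is $f_\sigma(t)$ at the state of runner $\sigma$, and $1$ at all states without a runner. The loss vector $\ell_t$ of step $t$ is the integral of the loss rate over $[t-1,t)$. It lies in $[0,1]^X$.

\subsection{The online cost}

\begin{lemma}\label{lem:online}
Every online algorithm has expected cost at least $\mu T=\rho K$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Consider a continuous-time player who stands at $x_{\lfloor t\rfloor}$ at time $t$. It pays the loss rate of its state, and $1$ for each edge it crosses. Its service cost $\sum_t\ell_t(x_{t-1})$ exceeds that of the algorithm by at most the number of moves. Since edges have length $2$, its total cost is at most that of the algorithm.

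Say that the player \emph{rides} $\sigma$ when it shares a state with runner $\sigma$. It rides at time $0$. Let $\sigma(t)$ be the label it rode most recently, at or before time $t$. By (P1), its cost is at least
\begin{equation}\label{eq:player}
\int_0^Tf_{\sigma(t)}(t)\,dt+F,\qquad F=(\text{edges crossed})+\tfrac12(\text{time spent not riding}).
\end{equation}

For a word $w$ of level $i\ge1$, let $\chi_w(\sigma)=\sigma_i$ if $w$ is a prefix of $\sigma$, and $\chi_w(\sigma)=0$ otherwise. Telescoping over the prefixes of $\sigma$ gives
\[
f_\sigma=\mu+\beta\sum_w\chi_w(\sigma)\,\zeta_wf_w .
\]
So the integral in \eqref{eq:player} is $\mu T$ plus a term $\beta\int_b\chi_w(\sigma(t))\zeta_wf_w\,dt$ for each block $b$ of each word $w$.

In this term, replace $\sigma(t)$ by its value at the start of $b$. By (P3), flipping $\xi_b$ does not affect that value. Nor does it affect the interval $b$ or the function $f_w$. The modified term therefore has mean zero. The replacement causes an error only if $\chi_w(\sigma(t))$ changes during $b$. For $w$ of level $i$, this error is at most $2\beta$ times the mass of $b$, hence at most $3^{i-1}/3$. It remains to show that the errors total at most $F$.

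Suppose $\sigma(\cdot)$ changes from $\sigma$ to $\sigma'$ at time $t$, and let $j$ be the largest index at which they differ. Let $t_0\le t$ be the end of the last ride on $\sigma$. Let $c$ be the contribution of $[t_0,t]$ to $F$. These time intervals are disjoint for different changes.

Let $s,s'$ be the positions of the two runners at time $t$. Runner $\sigma$ advances at most $1+(t-t_0)/2$ positions during $[t_0,t]$. By \eqref{eq:hops},
\[
h_j(s)+h_j(s')\le c .
\]
The change affects $\chi_w$ only if $w$ is a prefix of $\sigma$ or $\sigma'$ of level $i\le j$. This involves at most two blocks per level. If such a $w$ is in a race at time $t$, then by (P2) the corresponding runner is in the middle third of a stretch between consecutive multiples of $3^i$. Its value of $h_i$ is at least $3^{i-1}$, so $3^{i-1}\le c$. The errors due to this change total at most
\[
\frac23\sum_{i:\,3^{i-1}\le c}3^{i-1}\le c .\qedhere
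\]
\end{proof}

\subsection{The offline cost}

\begin{lemma}\label{lem:offline}
There is a schedule $y$, depending on the signs, that always satisfies $M(y)\le4K$ and $S(y)\le(\rho+1)K$, and has the following properties.
\begin{enumerate}
\item[(a)] If $\rho\ge\beta J^2$, then $\E S(y)\le\big(\rho+1-J\sqrt{\beta\rho}/1024\big)K$.
\item[(b)] If $\rho\le2^{-22}\beta J^2$, $\mu\le J^{-6}$ and $J$ is large enough, then $\E S(y)=O(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Select all laps of the empty word. For each selected lap of a word $w$ of positive level, let $\kappa=1$ if $Z\le0$ and $\kappa=-1$ otherwise. Then select the three laps of $w\kappa$ inside it. At every level the selected laps partition $[0,T)$. Let $Y_j(t)$ be the rate at time $t$ of the word selected at level $j$.

During the $i$th selected lap of level $0$, stand with its runner. The labels of laps $i-1$ and $i$ differ only in coordinates $j$ for which $3^j$ divides $i$. So each lap is reached by crossing at most two edges, and the total length is at most $4K$. Let $y_t$ be the state occupied at time $t-1$. At most $K$ steps contain a move, so $S(y)\le\int Y_0+K$.

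Pick one of the $K$ selected laps of level $0$ uniformly at random. Let $R_j$ be the density of the selected lap of level $j$ that contains it. Then
\[
\rho=R_J\ge R_{J-1}\ge\dots\ge R_0,\qquad\E\int Y_j=K\,\E R_j .
\]
In particular $S(y)\le(\rho+1)K$ always, and $\E S(y)\le(\E R_0+1)K$.

\emph{High rates are rare.}
Condition on the signs of all words of level above $j$. The choice $\kappa$ is a nonincreasing function of each sign in its lap, so $\E[\kappa\zeta_w(t)]\le0$. Hence $\E Y_{j-1}(t)^2\le(1+\beta^2)\E Y_j(t)^2$. By \eqref{eq:params}, $\E Y_j(t)^2\le\mu^{3/2}$ for all $j$ and $t$.

Call a lap \emph{hot} if more than $1/12$ of its mass is accumulated at rates above $1/4$. Then
\begin{equation}\label{eq:hot}
\E\big[R_j\,1[\text{the lap of level }j\text{ is hot}]\big]\le\frac{12}K\,\E\int4Y_j^2\le48\sqrt\mu\,\rho .
\end{equation}

\emph{Progress at one level.}
Condition also on the random lap of level $j$. Suppose it is not hot and $R_j\ge2$. Let $A$ be its mass, and let $m=\lceil3\beta R_j\rceil\le4\max\{1,\beta R_j\}$ be its number of blocks. Then $Z=\sum_b\xi_be_b$ for fixed numbers $e_b\ge0$ with $\sum_be_b\ge A/6-A/12$. So $\E Z^2\ge A^2/(144m)$.

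Since $\E Z^4\le3(\E Z^2)^2$, the Paley--Zygmund inequality gives $|Z|\ge A/(24\sqrt m)$ with probability at least $3/16$. Independently, with probability $1/3$ the random lap of level $j-1$ is the third one, whose density is $R_j(1-3\beta|Z|/A)$. Thus, with conditional probability at least $1/16$,
\begin{equation}\label{eq:drop}
R_j-R_{j-1}\ge\tfrac1{16}\min\big\{\beta R_j,\sqrt{\beta R_j}\big\}.
\end{equation}

\emph{Proof of (a).}
Here $\beta\rho\ge1$ and $R_j\le\rho$, so the minimum in \eqref{eq:drop} is at least $R_j\sqrt{\beta/\rho}$. With \eqref{eq:hot},
\[
\E[R_j-R_{j-1}]\ge\tfrac1{256}\sqrt{\beta/\rho}\,\big(\E R_j-48\sqrt\mu\,\rho-2\big).
\]
If $\E R_0\ge\rho/2$, then by \eqref{eq:params} the last factor is at least $\rho/4$ for every $j$. Summing gives $\rho-\E R_0\ge J\sqrt{\beta\rho}/1024$. Otherwise $\rho-\E R_0\ge\rho/2\ge J\sqrt{\beta\rho}/2$.

\emph{Proof of (b).}
Call level $j$ a \emph{success} if its lap is hot, or $R_j<2$, or \eqref{eq:drop} holds. Given the levels above it, each level is a success with probability at least $1/16$. By Azuma's inequality there are at least $J/32$ successes, except with probability $e^{-\Omega(J)}$.

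When $R_j\ge1/\beta$, the event \eqref{eq:drop} lowers $\sqrt{R_j}$ by at least $\sqrt\beta/32$. When $2\le R_j<1/\beta$, it multiplies $R_j$ by at most $1-\beta/16$. So the number of levels with $R_j\ge2$ at which \eqref{eq:drop} holds is at most
\[
32\sqrt{\rho/\beta}+\frac{16}\beta\log\frac1\beta+2\le\frac J{64}+O(\sqrt J\log J)<\frac J{32}.
\]
Therefore $J/32$ successes imply that $R_0<2$ or that one of the laps is hot. Using $R_0\le R_j$, \eqref{eq:hot} and $\rho\le J^2$,
\[
\E R_0\le2+\rho\,e^{-\Omega(J)}+48J\sqrt\mu\,\rho=O(1).\qedhere
\]
\end{proof}

\subsection{Completing the lower bounds}

Let $J=\lfloor\log_6n\rfloor$, and let $K$ be the largest multiple of $3^J$ that is at most $P/4$. Since $C\le n\le P$, we have $K\ge P/8$, and the space has diameter at most $P$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
Take
\[
\mu=10^{-6}L/T,\qquad\beta=\min\Big\{\tfrac12,\sqrt{\log(1/\mu)/(2J)}\Big\}.
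\]
Then $\beta J^2=\Theta(\Lambda)$. The assumption $L\ge C\Lambda P$ gives $\rho\ge\max\{16,\beta J^2\}$, so \eqref{eq:params} holds. The schedule of Lemma~\ref{lem:offline} always has $M(y)\le P$ and $S(y)\le L$. By Lemmas~\ref{lem:online} and~\ref{lem:offline}(a), every algorithm $\ca$ satisfies
\[
\E\big[\cost(\ca)-S(y)-M(y)\big]\ge\Big(\frac{J\sqrt{\beta\rho}}{1024}-5\Big)K=\Omega\Big(\sqrt{\beta J^2\,\mu T\,K}\Big)=\Omega\big(\sqrt{\Lambda LP}\big).
\]
The term $5K$ is absorbed because $J\sqrt{\beta\rho}\ge J^{3/2}$ and $J$ is large. Some choice of the signs attains at least this expectation.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ratio}]
Take
\[
\beta=\min\Big\{\tfrac12,\sqrt{\log(T/P)/(4J)}\Big\},\qquad\rho=2^{-22}\beta J^2,\qquad\mu=\rho K/T .
\]
Since $T/P\ge\log^8n\ge J^8$, we have $\mu\le J^2P/T\le(P/T)^{3/4}\le J^{-6}$. Also $e^{\beta^2J}\le(T/P)^{1/4}\le\mu^{-1/2}$. So for large $n$, both \eqref{eq:params} and the assumptions of Lemma~\ref{lem:offline}(b) hold, and $\E\,\opt=O(P)$.

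By Lemma~\ref{lem:online}, every algorithm has expected cost at least $\rho K=\Omega(\Lambda(P/T)P)$. Averaging a guarantee $\cost(\ca)\le\alpha(\opt+P)$ over the signs gives $\alpha=\Omega(\Lambda(P/T))$.
\end{proof}

\end{document}
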